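\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CB}{\mathcal{B}}
\newcommand{\tB}{\tilde{\mathcal{B}}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{A short proof of asymptotic formulas for Bell polynomials, and concentration of vertex degree of large random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bell polynomial $\CB_k(x)$ and its restricted version $\tB_k(x)$ are the raw and the centered $k$-th moments of the Poisson law with mean $x$. We give a short proof of Khorunzhiy's theorems on their behavior as $k\to\infty$ in three regimes: $x=o(k)$ with $\ln(k/x)=o(k)$; $x/k\to\chi\in(0,\infty)$; and $x/k\to\infty$, with $x=o(k^3)$ in the centered case. A change of the Poisson parameter and Jensen's inequality give the exponential asymptotics of both families. The central limit theorem gives the constant factor when $x=\chi k$.

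We also derive, from the standard exponential bound, the accompanying results on vertex degrees of Erd\H os--R\'enyi graphs with edge probability $\rho/n$, where $\rho/\ln n$ is constant or tends to infinity. Four formulas in the original statements are false as printed, and we prove their corrected forms.
\end{abstract}

\section{Introduction}

Let $\Gamma_n^{(\rho)}$ be the random graph on $n$ vertices in which each edge is present with probability $\rho/n$, $0<\rho<n$, independently of the others \cite{B,JLR}. The degree of a vertex is a binomial random variable, close to a Poisson one with mean $\rho$ when the graph is sparse. To control all $n$ degrees by moments, one has to use moments whose order grows with $n$. This leads to the study of the Poisson moments $\CB_k(x)$ and the centered Poisson moments $\tB_k(x)$ when $k$ and $x$ vary together.

O.~Khorunzhiy \cite{Kh} described both families in the regimes $x\ll k$, $x\asymp k$ and $x\gg k$, and went on to the concentration of degrees. His proof develops a method of Tsylova and Ekgauz \cite{TE}. It establishes two local limit theorems by Fourier inversion, with separate estimates in the central and the remote zones. The other derivations known to us rest either on the saddle point method \cite{E,G,Pa} or on Stirling's formula and a Laplace analysis of a sum (see \cite[\S6.3]{DB} and \cite{HLZ} for the Bell numbers).

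The aim of this paper is to prove the same theorems without these tools. After a change of the Poisson parameter, the moment becomes an explicit factor times $\E f(W)^k$, where $f(y)=\max(y,0)\,e^{1-y}$ and $W$ has mean one. The inequalities $1-(y-1)^2\le f(y)\le1$ then reduce the problem to computing the variance of $W$. For instance, for all $x>0$ and all integers $k\ge1$ we obtain
\[
1-\frac uk\ \le\ \frac{\CB_k(x)^{1/k}}{x\exp\{u-1+1/u-x/k\}}\ \le\ 1,
\qquad\text{where } ue^u=\frac kx .
\tag{1.1}
\]
The same lemma serves the centered moments, after a short estimate of their negative part.

The upper bound in (1.1) is known. It appears in the paper of Ahle \cite{A}, which is the closest to ours; see also \cite{OS,AAR}. Ahle's lower bound for large $k/x$ concerns integer $x$ and relies on de Bruijn's asymptotics of the Bell numbers. The exponential change of measure goes back to Esscher and Cram\'er. Its use with normal approximation to find a constant factor is the idea of Bahadur and Ranga Rao \cite{BR}, and its use with Jensen's inequality is also familiar \cite[\S5.4]{MW}. What we have not found in the literature is the lower bound in (1.1) and the resulting derivation of both theorems.

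Throughout, the numbering of \cite{Kh} is that of its arXiv text. Its formulas (2.13), (2.17), (2.19) and (3.15) are false as printed. We prove corrected versions and identify each change where it occurs. All other assertions of Theorems 2.1, 2.2 and 3.1--3.3 of \cite{Kh} are proved in their original or in a stronger form. We use no result of \cite{Kh}. The simplification we claim concerns Theorems 2.1 and 2.2. For the degrees we use the textbook Chernoff argument, which is already shorter than the method of moments, and we claim no novelty there.

Section 2 contains the definitions and the two main theorems. Section 3 treats vertex degrees. The main theorems are proved in Section 4. Section 5 gives two supplements that these proofs do not need.

\section{Bell and restricted Bell polynomials}

The Bell polynomials are
\[
\CB_k(x)=k!\sum_{l_1+2l_2+\dots+kl_k=k}\ \prod_{i=1}^k\frac1{l_i!}\Big(\frac x{i!}\Big)^{l_i},
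\]
where the $l_i$ are non-negative integers. The restricted Bell polynomials $\tB_k(x)$ are given by the same sum with $l_1=0$. Thus $\CB_k$ counts the partitions of a $k$-set by number of blocks, and $\tB_k$ counts those without singletons.

Let $N_x$ be a Poisson random variable with mean $x>0$. By the definition,
\[
\sum_{k\ge0}\CB_k(x)\frac{t^k}{k!}=\prod_{i\ge1}e^{xt^i/i!}=e^{x(e^t-1)}=\E e^{tN_x}.
\]
Passing to $\tB_k$ removes the factor $e^{xt}$. We therefore have the well-known identities (see, e.g., \cite{P})
\[
\CB_k(x)=\E N_x^k,\qquad \tB_k(x)=\E(N_x-x)^k.
\tag{2.1}
\]
In both theorems below, $x=x_k>0$ and $k\to\infty$.

\begin{theorem}
The following relations hold for $\CB_k(x)$.

\smallskip\noindent
a) If $x=o(k)$ and $\ln(k/x)=o(k)$, then
\[
\CB_k(x)=\Big(\frac{k}{e\ln(k/x)}\,(1+o(1))\Big)^k.
\tag{2.2}
\]
b) Let $x/k\to\chi\in(0,\infty)$, and define $u>0$ and $v$ by
\[
ue^u=\frac1\chi,\qquad v=u-1+\frac1u-\frac1{ue^u}.
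\tag{2.3}
\]
Then $\CB_k(x)=\big(k\chi e^v(1+o(1))\big)^k$. If $x=\chi k$, then
\[
\CB_k(x)=\frac{(k\chi e^v)^k}{\sqrt{1+u}}\,(1+o(1)).
\tag{2.4}
\]
c) If $x/k\to\infty$, then $\CB_k(x)=\big(x(1+o(1))\big)^k$.
\end{theorem}

\noindent{\it Remark.} The condition $\ln(k/x)=o(k)$ holds in part a) whenever $x$ is bounded away from zero, as assumed in \cite{Kh}. It also covers the ranges $x\gg ke^{-k^{1/7}}$ and $x\gg ke^{-k^{1/15}}$ of the remarks made there. The factor $(1+u)^{-1/2}$ is missing from \cite[(2.13)]{Kh}, although it is present in the intermediate formula \cite[(4.20)]{Kh}. Expansions for complex $x$ can be found in \cite{E,Pa}.

\begin{theorem}
The following relations hold for $\tB_k(x)$.

\smallskip\noindent
a) If $x=o(k)$ and $\ln(k/x)=o(k)$, then (2.2) holds with $\tB_k$ in place of $\CB_k$.

\smallskip\noindent
b) Let $x/k\to\chi\in(0,\infty)$, and define $u>0$ and $\tilde v$ by
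\[
u(e^u-1)=\frac1\chi,\qquad \tilde v=\ln(e^u-1)-1+\frac1u-\frac1{e^u-1}.
\tag{2.5}
\]
Then $\tB_k(x)=\big(k\chi e^{\tilde v}(1+o(1))\big)^k$. If $x=\chi k$, then
\[
\tB_k(x)=\frac{(k\chi e^{\tilde v})^k}{\sqrt{1+u/(1-e^{-u})}}\,(1+o(1)).
\tag{2.6}
\]
c) If $x/k\to\infty$ and $x=o(k^3)$, then
\[
\tB_k(x)=\Big(\sqrt{kx/e}\,(1+o(1))\Big)^k.
\tag{2.7}
\]
Along even $k$, the condition $x=o(k^3)$ can be dropped.
\end{theorem}

\noindent{\it Remark.} Part c) is stated in \cite{Kh} for $x=o(k^{3/2})$. The square root in (2.6) is missing from \cite[(2.19)]{Kh}, and \cite[(2.17)]{Kh} has
\[
v^*=u-1+\frac1u+\ln\frac{e^u-1}u
\]
in place of $\tilde v$. These numbers always differ:
\[
v^*-\tilde v=u-\ln u+\frac1{e^u-1}>1.
\tag{2.8}
\]
Our formulas agree with the intermediate formula \cite[(4.35)]{Kh}. For $k=O(x)$, finer expansions of $\tB_k(x)$ were obtained by Gorodetsky \cite{G} with the saddle point method. They include the constant factor and the transition at $x\asymp k^3$.

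\section{Asymptotic properties of vertex degree}

Let $b_1,\dots,b_n$ be the degrees of $\Gamma_n^{(\rho)}$ with $\rho=\rho_n$, and let $d_{\max}=\max_ib_i$. The graphs with different $n$ may be defined on a common probability space in any way. For $s>0$, put
\[
H(s)=\sup_{t>0}\{ts-(e^t-1-t)\}=(1+s)\ln(1+s)-s.
\tag{3.1}
\]
The following form of Chernoff's bound (cf.\ \cite[\S2.1]{JLR}) replaces the comparison of binomial and Poisson moments made in \cite{Kh}.

\begin{lemma}
For every $s>0$,
\[
P(|b_1-\rho|\ge s\rho)\le4e^{-\rho H(s)},\qquad
P(|d_{\max}-\rho|\ge s\rho)\le4ne^{-\rho H(s)}.
\tag{3.2}
\]
\end{lemma}

\begin{proof}
For real $t$ we have
\[
\E e^{tb_1}=\Big(1+\frac\rho n(e^t-1)\Big)^{n-1}\le\exp\Big\{\Big(\rho-\frac\rho n\Big)(e^t-1)\Big\}.
\]
Let $t>0$. Since $\rho/n<1$ and $e^{-t}-1+t\le e^t-1-t$, it follows that
\[
\E e^{t(b_1-\rho)}+\E e^{-t(b_1-\rho)}\le(1+e)\,e^{\rho(e^t-1-t)}.
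\]
Markov's inequality and (3.1) give the first bound. The union bound gives the second.
\end{proof}

\begin{theorem}
Let $\rho=\chi\ln n$ with fixed $\chi>0$, and let $\tilde v$ be given by (2.5). Then $P(|b_1/\rho-1|\ge s)\to0$ for every $s>0$. If $s>e^{\tilde v+1}$, then almost surely $|b_1/\rho-1|<s$ for all large $n$.
\end{theorem}

\begin{proof}
The first assertion follows from (3.2), because $H(s)>0$. For the second, take $u$ from (2.5) and put $\theta=1/u-1/(e^u-1)$, so that $e^{\tilde v+1}=(e^u-1)e^\theta$. Choosing $t=u$ in (3.1), we get for $s>e^{\tilde v+1}$
\[
\chi H(s)\ge\frac s{e^u-1}-\theta>e^\theta-\theta\ge1.
\tag{3.3}
\]
Hence the bounds $4n^{-\chi H(s)}$ are summable, and the Borel--Cantelli lemma applies.
\end{proof}

\begin{theorem}
Let $\rho=\chi_n\ln n$ with $\chi_n\to\infty$. Then almost surely $b_1/\rho\to1$ and
$\limsup_n\sqrt{\chi_n}\,|b_1/\rho-1|\le\sqrt2$.
\end{theorem}

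\begin{proof}
Fix $\mu>0$. Since $H(s)\sim s^2/2$ as $s\to0$,
\[
e^{-\rho H(\mu/\sqrt{\chi_n})}=n^{-\mu^2/2+o(1)}.
\tag{3.4}
\]
This is summable for $\mu>\sqrt2$. By (3.2) and the Borel--Cantelli lemma we get the second assertion, which implies the first.
\end{proof}

\begin{theorem}
If $\rho=\chi\ln n$ with fixed $\chi>0$, then
\[
P(|d_{\max}/\rho-1|\ge s)\to0\qquad\text{for every } s>e^{\tilde v+1}.
\tag{3.5}
\]
If $\rho=\chi_n\ln n$ with $\chi_n\to\infty$, then almost surely $d_{\max}/\rho\to1$ and
\[
\limsup_{n\to\infty}\sqrt{\chi_n}\,|d_{\max}/\rho-1|\le2.
\tag{3.6}
\]
\end{theorem}

\begin{proof}
By (3.2) and (3.3), the probability in (3.5) is at most $4n^{1-\chi H(s)}\to0$. For $\mu>2$, the sequence (3.4) remains summable after multiplication by $n$. This gives (3.6), and hence $d_{\max}/\rho\to1$.
\end{proof}

\noindent{\it Remark.} The thresholds in \cite[(3.7), (3.8), (3.13)]{Kh} are $e^{v^*}$, $e^{v^*+1}$ and $e^{v^*}$. By (2.8) they all exceed $e^{\tilde v+1}$, so those statements follow exactly as printed. Formula \cite[(3.15)]{Kh} is (3.6) with the constant $1$. We show in Subsection 5.1 that it is false, and that $2$ cannot be lowered in general. Much finer results on $d_{\max}$ are given in \cite[Ch.~3]{B}.

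\section{Proof of Theorem 2.1 and Theorem 2.2}

We treat the two families together. Let $c\in\{0,1\}$ and $X=N_x-cx$. By (2.1), $\E X^k$ equals $\CB_k(x)$ for $c=0$ and $\tB_k(x)$ for $c=1$. Write $y_\pm=\max(\pm y,0)$. We first estimate $\E X_+^k$, which settles the case $c=0$. We then check that $\E X_-^k$ does not affect the result for $c=1$.

In this section $u=u(k,x)$ is the unique positive root of
\[
u(e^u-c)=k/x.
\tag{4.1}
\]
We put
\[
w=\frac{ue^u}{e^u-c},\qquad \theta=\frac{e^u-1-cu}{u(e^u-c)},\qquad
\Lambda=\frac k{eu}\,e^{\theta}=x(e^u-c)\,e^{\theta-1}.
\tag{4.2}
\]
Note that $u\le w\le u+1$, that $0<\theta<1/u$, and that $k\theta=x(e^u-1-cu)$.

\subsection{Change of the Poisson parameter}

\begin{lemma}
Let $I=\Lambda^{-k}\,\E X_+^k$. For all $x>0$ and all integers $k\ge1$,
\[
1-\frac wk\le I^{1/k}\le1.
\tag{4.3}
\]
If $x=\chi k$ with fixed $\chi>0$, then $I\to(1+w)^{-1/2}$ as $k\to\infty$.
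\end{lemma}

\begin{proof}
Put $\lambda=xe^u$ and $f(y)=y_+e^{1-y}$. For $j=0,1,\dots$ we have
\[
P(N_x=j)=e^{k\theta}\,e^{-u(j-cx)}\,P(N_\lambda=j).
\]
Multiplying by $(j-cx)_+^k$ and summing over $j$, we obtain
\[
I=\E f(W)^k,\qquad W=\frac uk\,(N_\lambda-cx).
\tag{4.4}
\]
By (4.1), $\E W=1$ and $\operatorname{Var}W=u^2\lambda/k^2=w/k$. Next,
\[
1-(y-1)^2\le f(y)\le1,\qquad y\in\mathbb R.
\tag{4.5}
\]
Indeed, for $y\ge0$ these bounds follow from $e^{1-y}\ge2-y$ and $y\le e^{y-1}$. For $y<0$ we have $f(y)=0$, and the left side is negative. Jensen's inequality now gives
\[
1\ge I^{1/k}\ge\E f(W)\ge1-\operatorname{Var}W,
\]
which is (4.3).

For the second assertion, rewrite (4.4) as
\[
I=\E\varphi_k(\sqrt w\,\xi),\qquad
\varphi_k(t)=f\Big(1+\frac t{\sqrt k}\Big)^k,\qquad
\xi=\frac{N_\lambda-\lambda}{\sqrt\lambda}.
\tag{4.6}
\]
If $x=\chi k$, then $u$ and $w$ are constant and $\lambda\to\infty$. By the central limit theorem, $\xi$ converges in law to a standard Gaussian variable $G$. The functions $\varphi_k$ take values in $[0,1]$. They converge to $e^{-t^2/2}$ uniformly on bounded intervals, because $\ln f(1+y)=-y^2/2+O(|y|^3)$ near zero. Therefore $I\to\E e^{-wG^2/2}=(1+w)^{-1/2}$.
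\end{proof}

For $c=0$ we have $w=u$, and (4.3) is the inequality (1.1).

\subsection{Proof of Theorem 2.1}

We evaluate $\Lambda$ for both values of $c$.

\smallskip\noindent
a) Here $u\to\infty$, so $\theta\to0$. By (4.1),
\[
\ln(k/x)=u+\ln u+\ln(1-ce^{-u})\sim u.
\]
Hence $\Lambda\sim k/(e\ln(k/x))$ and $u=o(k)$.

\smallskip\noindent
b) Here $u$ tends to the root of $u(e^u-c)=1/\chi$. The last expression in (4.2) shows that $\Lambda/x$ tends to $e^v$ for $c=0$ and to $e^{\tilde v}$ for $c=1$. If $x=\chi k$, then $\Lambda/x$ equals this limit for every $k$.

\smallskip\noindent
c) Here $u\to0$. For $c=0$ we have $\theta\to1$, so $\Lambda\sim x$. For $c=1$ we have $\theta\to1/2$ and $u\sim\sqrt{k/x}$, so $\Lambda\sim\sqrt{kx/e}$.

\smallskip
In all three cases $w\le u+1=o(k)$, so $I^{1/k}\to1$ by (4.3). For $c=0$ we have $\CB_k(x)=\Lambda^kI$, and the exponential asymptotics follow. Formula (2.4) is the second assertion of Lemma 4.1, with $w=u$. \qed

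\subsection{Restricted Bell polynomials and proof of Theorem 2.2}

Let $c=1$, so that $w=u/(1-e^{-u})$. Put $J=\Lambda^{-k}\,\E X_-^k$. Then
\[
\tB_k(x)=\Lambda^k\big(I+(-1)^kJ\big).
\]
By Lemma 4.1 and Subsection 4.2, it suffices to show that $J=o(I)$.

In case a) we use $X_-\le x$. It gives $J^{1/k}\le x/\Lambda\le e/(e^u-1)\to0$, whereas $I^{1/k}\to1$.

In cases b) and c), $w$ is bounded. So $I\ge(1-w/k)^k$ stays bounded away from zero for large $k$. The inequality $f(-uX/k)\le1$ means that $X_-^k\le(k/(eu))^ke^{-uX}$. Since $\E e^{-uX}=e^{x(e^{-u}-1+u)}$, we get
\[
J\le e^{-2x(\sinh u-u)}\le e^{-xu^3/3}.
\]
In case b), $xu^3$ is of order $k$. In case c), $xu^3\sim\sqrt{k^3/x}\to\infty$. Thus $J\to0$ in both cases.

Finally, let $k$ be even and assume only that $x/k\to\infty$. Then $J\le1$ gives $I\le\Lambda^{-k}\tB_k(x)\le2$, which is enough for (2.7). \qed

\section{Auxiliary facts and discussion}

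\subsection{On the constants in Theorem 3.3}

The following standard lower bound shows that the change we made in \cite[(3.15)]{Kh} is necessary.

\begin{lemma}
Let $\rho\to\infty$ with $\rho\le\ln^2n$, and let $s=s_n>0$ be bounded. Then
\[
P\big(d_{\max}\ge(1+s)\rho\big)\ge1-\exp\big\{-n^{1+o(1)}e^{-\rho H(s)}\big\}.
\]
\end{lemma}

\begin{proof}
Put $m=\lfloor n/\rho\rfloor=n^{1+o(1)}$ and $j=\lceil(1+s)\rho\rceil$. For each of the first $m$ vertices, count its neighbors among the last $n-m$ vertices. These counts are independent, and each equals $j$ with probability
\[
p=\binom{n-m}j\Big(\frac\rho n\Big)^j\Big(1-\frac\rho n\Big)^{n-m-j}
\ge\frac{\rho^j}{j!}\Big(1-\frac{m+j}n\Big)^j\Big(1-\frac\rho n\Big)^n.
\]
The middle factor on the right is bounded away from zero, because $(m+j)/n=O(1/\rho)$ and $j=O(\rho)$. The last factor is $e^{-\rho}(1+o(1))$. By Stirling's formula, $e^{-\rho}\rho^j/j!=\exp\{-\rho H(s)+O(\ln\rho)\}$. Hence $p\ge n^{o(1)}e^{-\rho H(s)}$, and it remains to note that $P(d_{\max}<j)\le e^{-mp}$.
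\end{proof}

Take $\rho=\ln^2n$, so that $\chi_n=\ln n$. By Lemma 5.1 and (3.4),
\[
P\big(\sqrt{\chi_n}\,(d_{\max}/\rho-1)\ge\mu\big)\ge1-\exp\big\{-n^{1-\mu^2/2+o(1)}\big\}.
\]
For $\mu<\sqrt2$ this probability tends to one. So the upper limit in (3.6) is almost surely at least $\sqrt2$, however the graphs are coupled. This refutes \cite[(3.15)]{Kh}. For $\mu<2$ these probabilities have an infinite sum. If the graphs are independent, the second Borel--Cantelli lemma therefore gives equality in (3.6).

Nor can the threshold in (3.5) be lowered to $e^{\tilde v}$ for all $\chi$. As $\chi\to\infty$, we have $e^{\tilde v}\sim(e\chi)^{-1/2}$, so $\chi H(e^{\tilde v})\to1/(2e)$. For large fixed $\chi$ there is thus an $s>e^{\tilde v}$ with $\chi H(s)<1$. By Lemma 5.1, the probability in (3.5) then tends to one.

\subsection{The constant factor in the other regimes}

Theorems 2.1 and 2.2 give a constant factor only for $x=\chi k$. The representation (4.6) yields it much more generally. We keep the notation of Section 4.

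\begin{lemma}
If $k\to\infty$ and $u=o(\sqrt k)$, then $I=(1+w)^{-1/2}(1+o(1))$.
\end{lemma}

\begin{proof}
We use the Berry--Esseen theorem \cite[\S XVI.5]{F}. For a standardized sum of $m$ independent identically distributed variables with variance $\sigma^2$ and third absolute central moment $\beta$, it bounds the uniform distance from the Gaussian distribution function by $3\beta/(\sigma^3\sqrt m)$.

We have $\lambda^{-1/2}=u/\sqrt{kw}\le\sqrt{w/k}\to0$. Write $N_\lambda$ as a sum of $\lfloor\lambda\rfloor$ independent Poisson variables with a common mean in $[1,2)$. Then the laws of $\xi$ and $G$ differ by $O(\lambda^{-1/2})$, uniformly over intervals. The sets $\{\varphi_k>y\}$, $0<y<1$, are intervals. Integrating over $y$, we get
\[
I=\E\varphi_k(\sqrt w\,G)+O\big(\sqrt{w/k}\big).
\]
The error is $o((1+w)^{-1/2})$, because $w=o(\sqrt k)$.

As in the familiar short proofs of Stirling's formula, for $t>-\sqrt k$ we have
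\[
\ln\varphi_k(t)=-\int_0^t\frac{y\,dy}{1+y/\sqrt k}\le\ln(1+|t|)-|t|,
\]
and $\varphi_k(t)=0$ otherwise. Hence $\delta_k(t)=\varphi_k(t)-e^{-t^2/2}$ tends to zero both uniformly and in $L^1(\mathbb R)$. Therefore
\[
|\E\delta_k(\sqrt w\,G)|\le\min\Big\{\|\delta_k\|_\infty,\ \frac{\|\delta_k\|_1}{\sqrt{2\pi w}}\Big\}=o\big((1+w)^{-1/2}\big).
\]
Since $\E e^{-wG^2/2}=(1+w)^{-1/2}$, the lemma follows.
\end{proof}

Thus $\CB_k(x)\sim\Lambda^k/\sqrt{1+w}$ whenever $u=o(\sqrt k)$. The same holds for $\tB_k(x)$, with $c=1$, if in addition $x=o(k^3)$. Indeed, every subsequence has a further subsequence in one of the three regimes, and there $J=o(I)$ by Subsection 4.3. In these ranges we therefore also recover the intermediate formulas \cite[(4.20), (4.35)]{Kh}.

\end{document}
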